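# Quantile Mixture Models: Minimax Inference and the Reach of the Two-Point Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In models that are convex in the density, the difficulty of estimating a linear functional is governed by the hardest pair of distributions. Quantile mixture models are convex in the quantile function instead, and that theory does not apply to them. This paper develops its counterpart for i.i.d. samples from a correctly specified model, with arbitrary convex constraints and any number of components.

Suppose the quantile densities satisfy the Csörgő–Révész condition and a local bound on the variation of their derivative. We show that a two-step linear combination of order statistics then attains Le Cam's two-point bound for every linear functional. The result holds in finite samples, up to a factor that depends only on the regularity constant, and yields honest confidence intervals of optimal length up to such a factor. The conditions cover all log-concave laws, as well as nonnegative mixtures of Pareto or extreme value quantiles with bounded shape parameters.

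We also determine how far this principle extends. Under the Csörgő–Révész condition alone, the two-point bound is attainable with the sample size divided by $\log n$, and no smaller power of the logarithm suffices uniformly over models. For quantile densities that are bounded above and below and Hölder of order $\beta<1$, it is attainable with sample size of order $(n/\log n)^{2\beta/(1+\beta)}$, and this exponent cannot be improved.

**Keywords:** quantile mixtures; displacement convexity; Hellinger modulus; order statistics; bias-aware inference.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ is a random sample with quantile function

$$Q_\theta(u)=\int J_\xi(u)\,\theta(d\xi),\qquad u\in(0,1),\tag{1}$$

where the quantile functions $J_\xi$ are known and the measure $\theta$ lies in a convex set $\Theta$. The target is a linear functional $T(\theta)$, such as a mixture weight, an extrapolated quantile, or the counterfactual of a distributional synthetic control (Gunsilius, 2023). How accurately can $T(\theta)$ be estimated, and how short can an honest confidence interval be?

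Alvarez and Orestes (2023) propose (1) as a tractable counterpart to density mixtures. They obtain Gaussian approximations for a sieve L-moment estimator with unconstrained or ridge-constrained weights, under eigenvalue and undersmoothing conditions. A later version of their paper (Alvarez and Orestes, 2026) adds corrections for regularization and specification bias. These results describe the asymptotic distribution of one family of estimators, and leave open what the best procedure can achieve.

For density mixtures, the question has a classical answer. Le Cam's two-point argument bounds the error from below by the *Hellinger modulus* $\omega(\epsilon)$ at $\epsilon^2\asymp 1/n$. This is the largest change in $T$ between two distributions at Hellinger distance at most $\epsilon$. The bound is attained when the model is convex, and the functional linear, *in the density* (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019).

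Model (1) is instead *displacement convex*, that is, convex along Wasserstein geodesics. Squared Hellinger distance is not convex along these paths, and the classical proofs break down. So can the conclusion. A location family is displacement convex, and Compton and Valiant (2025) construct location families in which the two-point bound is off by an arbitrarily large factor.

We show that the two-point principle does hold for displacement-convex models, and that its reach is set by the smoothness of the quantile density $q=Q'$. At a fixed confidence level, an error of order $\omega(\epsilon)$ is attainable, for every such model and every linear functional, at the following radii.

| Condition on $q$ | Attainable $\epsilon^2$, up to a constant | Not attainable in some models, for any $\delta>0$ |
|---|---|---|
| Csörgő–Révész, with locally bounded variation of $q'$ | $1/n$ | (matches the two-point bound) |
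| Csörgő–Révész only | $(\log n)/n$ | $(\log n)^{1-\delta}/n$ |
| $1/2\le q\le 2$, Hölder of order $\beta<1$ | $(\log n/n)^{2\beta/(1+\beta)}$ | $n^{-2\beta/(1+\beta)-\delta}$ |

The first row is our main result. Its constant does not depend on the number of components, their collinearity, the constraint set or the functional. Heavy tails, parameter-dependent supports, boundary points and unidentified weights are all allowed. The estimator solves a convex program.

The key is a weighted Sobolev norm on a grid of quantile levels. We prove that, in every fixed direction, order statistics behave like the true quantiles plus bounded noise in this norm. We also prove that the norm controls Hellinger distance after averaging with the true quantile function, an operation that convexity permits. Together these facts reduce the problem to one in a Hilbert space.

Several ingredients come from earlier work. The bias–noise duality is that of Donoho (1994); see also Armstrong and Kolesár (2018). Localizing with a pilot before solving an affine minimax problem is due to Ignatiadis and Wager (2022), and efficient weighting of the quantile process goes back at least to Parzen (1979). The closest result is that of Wang and Gao (2026). They attain the two-point bound for the center of a symmetric unimodal density with monotone hazard rate, using order statistics weighted by held-out quantile gaps. Their analysis concerns this one functional, for which symmetry removes the bias. Our lower bounds hide an oscillation behind unknown shifts, in the spirit of Compton and Valiant (2025), and match moments as in multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

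**Overview** Section 2 defines the models and regularity classes. Section 3 presents the estimator, and Section 4 the three theorems. Section 5 gives applications, and Section 6 concludes. Proofs are in the Appendices.

## 2 Quantile mixture models

**Definition 1.** A *convex quantile model* is a family $\{Q_\theta:\theta\in\Theta\}$ of quantile functions, where $\Theta$ is a nonempty convex subset of a real vector space and $\theta\mapsto Q_\theta(u)$ is affine for each $u\in(0,1)$. A *linear functional* is an affine map $T:\Theta\to\mathbb R$.

We write $P_\theta$ for the law with quantile function $Q_\theta$, and $\mathbb P_\theta$ for probabilities under i.i.d. sampling from it. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For $S\subseteq\Theta$, define

$$\omega(\epsilon;S)=\sup\{|T(\theta)-T(\theta')|:\ \theta,\theta'\in S,\ H(P_\theta,P_{\theta'})\le\epsilon\},$$

and put $\omega(\epsilon)=\omega(\epsilon;\Theta)$. The following lower bound is standard.

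**Lemma 1** (Two-point bound). *Let $\alpha\le 1/10$ and $\epsilon=\frac14\sqrt{\log(1/\alpha)/n}\le1$.*

1. *If an estimator has error at most $R$ with probability at least $1-\alpha$ at every $\theta\in S$, then $R\ge\omega(\epsilon;S)/2$.*
2. *If an interval has coverage at least $1-\alpha$, and length at most $R$ with probability at least $1-\alpha$, at every $\theta\in S$, then $R\ge\omega(\epsilon;S)$.*

*Proof.* If $H(P_\theta,P_{\theta'})\le\epsilon$, the two errors of any test between these laws sum to at least $\frac12(1-\epsilon^2/2)^{2n}\ge\frac12\alpha^{1/8}>3\alpha$. If $|T(\theta)-T(\theta')|>2R$, the estimator gives a test with total error at most $2\alpha$. If $|T(\theta)-T(\theta')|>R$, checking whether the interval contains $T(\theta)$ gives a test with total error at most $3\alpha$. □

Write $\bar u=\min(u,1-u)$, and let $\operatorname{Var}(h;I)$ be the total variation of a function $h$ on an interval $I$.

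**Definition 2.** Let $\gamma>0$ and $\beta\in(0,1)$.

1. $Q\in\mathcal R(\gamma)$ if $q=Q'$ is positive and locally absolutely continuous on $(0,1)$, with $\bar u\,|q'(u)|\le\gamma q(u)$ almost everywhere.
2. $Q\in\mathcal R^+(\gamma)$ if, in addition, $q'$ has a right-continuous version satisfying
$$\bar u\,\operatorname{Var}\big(q';[u-\bar u/2,\,u+\bar u/2]\big)\le\gamma q(u)\quad\text{for all }u\in(0,1).$$
3. $Q\in\mathcal H(\beta)$ if $Q\in C^1[0,1]$, $1/2\le q\le2$, and $|q(u)-q(v)|\le|u-v|^\beta$ for all $u,v$.

The first condition is that of Csörgő and Révész (1978), with $\bar u$ in place of $u(1-u)$. It appears in Assumption 5 of Alvarez and Orestes (2023). All three classes are convex. The first two are closed under nonnegative mixing with no increase in $\gamma$, so it is enough to check them on the components.

**Example 1** (Pareto and extreme value mixtures). If $\bar u|q'|+\bar u^2|q''|\le Aq$, then $Q\in\mathcal R^+(\gamma)$ for some $\gamma$ depending only on $A$. This holds for the generalized Pareto quantile densities $(1-u)^{-1-\xi}$ and the extreme value ones $u^{-1}(-\log u)^{-1-\xi}$, uniformly over bounded sets of $\xi$. Their nonnegative mixtures therefore belong to a single class $\mathcal R^+(\gamma)$.

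**Example 2** (Log-concave laws). A density is log-concave exactly when $I=1/q$ is concave (Bobkov, 1996). Then $|I'|\le I/\bar u$. On $[u-\bar u/2,u+\bar u/2]$, it follows that $I$ is within a factor 2 of $I(u)$, and that the monotone function $I'$ is bounded by $4I(u)/\bar u$. The product rule for variations, applied to $q'=-I'q^2$, gives $Q\in\mathcal R^+(64)$. Log-concave laws are not closed under mixing of densities, but they are closed under mixing of quantiles (see Zobel and Munk, 2026). They thus form a convex quantile model.

## 3 Proposed estimator

Fix a block size $k$, and suppose that $m=\lfloor n/(2k)\rfloor\ge8$. For $j=1,\dots,m-1$, let

$$d_j=\min(j,m-j),\qquad \mu_j(\theta)=Q_\theta(j/m),\qquad s_j(\theta)=q_\theta(j/m)/m.$$

Both $\mu$ and $s$ are affine in $\theta$. For a vector $s$ of positive weights, define

$$\|v\|_s^2=\sum_{j=1}^{m-1}\frac{v_j^2}{d_j^2s_j^2}+\sum_{j=1}^{m-2}\frac{(v_{j+1}-v_j)^2}{s_j^2},\qquad \|a\|_s^*=\sup_{\|v\|_s\le1}a^\top v.\tag{2}$$

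The first sum measures displacements of quantiles, and the second measures relative changes in their spacings. Larger weights give a smaller norm.

Let $j^*=j+\lceil d_j/2\rceil$ if $j\le m/2$, and $j^*=j-\lceil d_j/2\rceil$ otherwise. For a function $h$ on a set $S$, write $\operatorname{osc}_Sh=\sup_Sh-\inf_Sh$.

**Algorithm 1** (Inputs: $k$ and a localization constant $\Lambda\le\infty$)

1. Take two disjoint subsamples of size $mk-1$. Let $\tilde Y_j$ and $Y_j$ be their $jk$-th order statistics.
2. Let $\hat s_j$ be $|\tilde Y_{j^*}-\tilde Y_j|/|j^*-j|$, rounded down to an integer power of 2. Set
$$\hat\Theta=\{\theta\in\Theta:\ \Lambda^{-1}\le s_j(\theta)/\hat s_j\le\Lambda\ \text{ for all }j\}.$$
3. Solve the convex program
$$\hat R=\min_{a\in\mathbb R^{m-1}}\Big\{\operatorname{osc}_{\hat\Theta}\big(T-a^\top\mu\big)+\|a\|^*_{\hat s}\Big\}.\tag{3}$$
4. Let $\hat a$ be a minimizer, and let $\hat b$ be the midpoint of the range of $T-\hat a^\top\mu$ over $\hat\Theta$. Report $\hat T=\hat b+\hat a^\top Y$.

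The objective in (3) is lower semicontinuous and coercive, so a minimizer exists when the value is finite. If the value is infinite or $\hat\Theta$ is empty, set $\hat R=\infty$ and $\hat T=0$. Rounding makes $\hat s$ countably valued, which settles measurability.

## 4 Inferential theory

### 4.1 Models satisfying the Csörgő–Révész condition

**Theorem 1.** *There are an absolute constant $C_0\ge1$, and constants $\Lambda_0,C_1,C_2$ depending only on $\gamma$, with the following property. Take any convex quantile model, any linear functional and any $\alpha\in(0,1/10]$. Suppose that either*

*(i) every $Q_\theta$ lies in $\mathcal R^+(\gamma)$, and $\kappa=\log(1/\alpha)$; or*

*(ii) every $Q_\theta$ lies in $\mathcal R(\gamma)$, and $\kappa=\log(n/\alpha)$.*

*Let $n\ge32C_0\kappa$, and run Algorithm 1 with $k=\lceil C_0\kappa\rceil$ and $\Lambda\in[\Lambda_0,\infty]$. Then, for every $\theta\in\Theta$, with $\mathbb P_\theta$-probability at least $1-\alpha$,*

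$$|\hat T-T(\theta)|\le C_1\hat R\qquad\text{and}\qquad \hat R\le C_2\,\omega\Big(\tfrac14\sqrt{\kappa/n};\,\Theta_\theta\Big),\tag{4}$$

*where*

$$\Theta_\theta=\Big\{\theta'\in\Theta:\ \frac1{\Lambda\Lambda_0}\le \frac{q_{\theta'}(j/m)}{q_\theta(j/m)}\le\Lambda\Lambda_0,\ \ j=1,\dots,m-1\Big\}.$$

*Proof.* See Appendix A. □

In case (i), the radius in (4) is exactly that of Lemma 1. Hence the minimax error and the minimax length of honest intervals are both of order $\omega(\frac14\sqrt{\log(1/\alpha)/n})$. They are attained by $\hat T$ and by the interval $[\hat T-C_1\hat R,\ \hat T+C_1\hat R]$.

**Remark 1** (Adaptation). Lemma 1 applies with $S=\Theta_\theta$. In case (i), the interval's length at $\theta$ therefore matches the lower bound for a researcher who is told the true quantile density up to a constant factor. This matters when the scale or the tail index is unrestricted, since the global modulus may then be infinite.

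**Remark 2** (Constants). We have not optimized the constants. Those produced by the proof are conservative, and numerical use would call for sharper calibration.

### 4.2 Rougher models

Below Lipschitz smoothness a version of the principle survives, at a polynomial cost.

**Theorem 2.** *For $\beta\in(0,1)$, there are $C$ and $n_0$, depending only on $\beta$, with the following property. For every convex quantile model contained in $\mathcal H(\beta)$, every linear functional and every $n\ge n_0$, some estimator $\tilde T$ satisfies*

$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big[|\tilde T-T(\theta)|>3\,\omega\Big(C(\log n/n)^{\beta/(1+\beta)}\Big)\Big]\le\frac2n.$$

*Proof.* See Appendix B. □

This estimator is a tournament of tests. We make no claim about its computational cost.

### 4.3 The losses are unavoidable

**Theorem 3.** *Fix $\delta\in(0,1)$, and consider either*

*(i) the class $\mathcal R(1)$, with $\epsilon_n^2=(\log n)^{1-\delta}/n$; or*

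*(ii) the class $\mathcal H(\beta)$, with $\epsilon_n=n^{-\beta/(1+\beta)-\delta}$.*

*There is a sequence of convex quantile models $\Theta_n$ in that class, with linear functionals $T_n$, such that*

$$\omega(\epsilon_n;\Theta_n)\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\ \inf_{\tilde T}\ \sup_{\theta\in\Theta_n}\mathbb P_\theta\big[|\tilde T-T_n(\theta)|\ge1\big]\ge\frac12.$$

*Proof.* See Appendix C. □

Theorems 1 and 2 are uniform over models. Theorem 3 shows that, in this uniform sense, neither the power of the logarithm in Theorem 1(ii) nor the exponent in Theorem 2 can be improved. In particular, the variation condition in Theorem 1(i) cannot simply be dropped.

## 5 Theoretical applications

### 5.1 Mixture weights and synthetic controls

Let $Q_\theta=\sum_{l=1}^p\theta_lJ_l$, with every $J_l\in\mathcal R^+(\gamma)$, and let $T(\theta)=w^\top\theta$. Theorem 1(i) applies to any convex $\Theta\subseteq\mathbb R^p_+\setminus\{0\}$, for any $p$, with no condition on the Gram matrix. For signed weights under lasso or ridge constraints, it applies once $\Theta$ is intersected with the convex set $\{\theta:Q_\theta\in\mathcal R^+(\gamma)\}$.

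For simplex weights and $\Lambda=\infty$, let $\mu^l=(J_l(j/m))_j$. Program (3) becomes the second-order cone program

$$\min_a\Big\{\max_l\big(w_l-a^\top\mu^l\big)-\min_l\big(w_l-a^\top\mu^l\big)+\|a\|_{\hat s}^*\Big\}.$$

In a distributional synthetic control, $w_l$ is a post-treatment quantile of donor $l$. We thus obtain an interval for the counterfactual quantile whose length is optimal up to a constant. This application assumes known donor quantiles and an exact pre-treatment fit of the population quantile function.

### 5.2 Shape constraints

By Example 2, Theorem 1(i) holds with absolute constants for every functional that is linear in $Q$, over any displacement-convex class of log-concave laws. Examples are central and extreme quantiles, the quantile density at a point, expected shortfall and L-moments.

Under symmetry, the same algorithm competes with an oracle that knows the shape of the distribution.

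**Corollary 1.** *Let the model consist of all symmetric laws in $\mathcal R^+(\gamma)$, and let $T(Q)=Q(1/2)$. In the setting of Theorem 1(i), at every such $Q$, with probability at least $1-\alpha$,*

$$|\hat T-Q(1/2)|\le C\sup\Big\{\delta\ge0:\ H(P_Q,P_{Q+\delta})\le\tfrac14\sqrt{\log(1/\alpha)/n}\Big\},$$

*where $C$ depends only on $\gamma$.*

*Proof.* See Appendix A.4. □

For log-concave laws, this is the oracle rate of Wang and Gao (2026). The corollary also covers heavy-tailed and multimodal laws in $\mathcal R^+(\gamma)$.

## 6 Conclusion

For sufficiently regular quantile mixture models, optimal inference on a linear functional reduces to its hardest pair of distributions, as it does for density mixtures. A linear combination of order statistics attains this benchmark. The Csörgő–Révész condition marks the boundary of the principle: a little more smoothness costs only a constant, the condition itself costs a logarithm, and Hölder smoothness below it costs a power of $n$. Sharp constants, estimated components and misspecified models remain open.

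# Appendices

## A Proof of Theorem 1

In this appendix, $C$, $O(\cdot)$ and $\asymp$ involve constants depending only on $\gamma$, unless stated otherwise. We write $|\cdot|$ for the Euclidean norm.

For $Q\in\mathcal R(\gamma)$, put $g(t)=Q(t/m)$ and $d(t)=\min(t,m-t)$ on $(0,m)$. Then $\mu_j=g(j)$, $s_j=g'(j)$ and $d\,|g''|\le\gamma g'$. Since $d$ is concave,

$$|\log g'(t)-\log g'(t')|\le\frac{\gamma|t-t'|}{\min\{d(t),d(t')\}}.\tag{5}$$

If $Q\in\mathcal R^+(\gamma)$, we also have

$$d(t)\operatorname{Var}\big(g'';[t-d(t)/2,\,t+d(t)/2]\big)\le\gamma g'(t).\tag{6}$$

### A.1 A lemma on order statistics

**Lemma 2.** *There are an absolute constant $c_0>0$ and constants $\Lambda_0,C$, depending only on $\gamma$, such that the following holds for $Q\in\mathcal R(\gamma)$.*

1. *With probability at least $1-c_0^{-1}e^{-c_0k}$, we have $\Lambda_0^{-1}\le\hat s_j/s_j\le\Lambda_0$ for all $j$.*
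2. *If $Q\in\mathcal R^+(\gamma)$ or $k\ge\log m$, then for every fixed $a\in\mathbb R^{m-1}$,*
$$\mathbb P\big[|a^\top(Y-\mu)|>C\|a\|_s^*\big]\le c_0^{-1}e^{-c_0k}.$$

*Proof.* **Step 1: uniform spacings.** Write $Y_j=g(V_j)$, where $V_j/m$ is the $jk$-th of $mk-1$ uniform order statistics. Set $V_0=0$, $V_m=m$, $W_i=V_i-V_{i-1}$ and $Z_j=V_j-j$.

Let $\xi_1,\dots,\xi_m$ be independent, each an average of $k$ standard exponentials. We can realize $W=m\xi/\sum_i\xi_i$, which is independent of $\sum_i\xi_i$. Hence $W=\mathbb E[\xi\mid W]$. Jensen's inequality and the Gamma moment generating function give

$$\mathbb E\,e^{c^\top(W-\mathbf 1)}\le e^{|c|^2/k}\qquad\text{whenever }\max_i|c_i|\le k/2.\tag{7}$$

Since $\sum_i(W_i-1)=0$, each $\pm Z_j$ is, for a suitable sign, a sum of $d_j$ coordinates of $W-\mathbf 1$. So (7) yields

$$\mathbb P[|Z_j|>z]\le2e^{-kz^2/(4d_j)}\quad(0\le z\le d_j),\qquad \mathbb P\big[W_{j+1}>2d_j^{1/8}\big]\le e^{-kd_j^{1/8}/4}.$$

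Let $G$ be the event that $|Z_j|\le d_j^{3/5}/8$ for all $j\le m-1$, and $W_{j+1}\le2d_j^{1/8}$ for all $j\le m-2$. Each value of $d_j$ occurs at most twice, so a union bound gives $\mathbb P[G^c]\le c^{-1}e^{-ck}$ with $c$ absolute.

**Step 2: the pilot.** We have $d_j/3\le d_{j^*}\le2d_j$. On the event $G$ for the first subsample,

$$|Z_j|+|Z_{j^*}|\le 3d_j/8\le\tfrac34|j^*-j|.$$

Thus $|V_{j^*}-V_j|\asymp|j^*-j|$. By (5), $g'\asymp s_j$ between $V_j$ and $V_{j^*}$. The mean value theorem proves part 1.

**Step 3: expansion.** Normalize $\|a\|_s^*=1$. By (2), there are vectors $x,y$ with $|x|^2+|y|^2=1$ such that, for all $v$,

$$a^\top v=\sum_jx_j\frac{v_j}{d_js_j}+\sum_jy_j\frac{v_{j+1}-v_j}{s_j}.$$

Take $v=Y-\mu$. On $G$, inequality (5) gives $g'\asymp s_j$ and $|g''|\le Cs_j/d_j$ on the convex hull of $j$, $V_j$ and, for $j\le m-2$, also $j+1$ and $V_{j+1}$. Define

$$\eta_j=\frac{(m-j)W_{j+1}}{m-V_j},\qquad \rho_j=\Big(1-\frac{Z_j}{m-j}\Big)\frac{g'(V_j)}{s_j}.$$

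Then $g'(V_j)W_{j+1}/s_j=\rho_j\eta_j$. Taylor's formula gives

$$Y_{j+1}-Y_j=g'(V_j)W_{j+1}+O(s_jW_{j+1}^2/d_j),\qquad \mu_{j+1}-\mu_j=s_j+O(s_j/d_j).$$

Consequently, on $G$,

$$\frac{v_j}{d_js_j}=\frac{Z_j}{d_j}+O(d_j^{-4/5}),\qquad \frac{v_{j+1}-v_j}{s_j}=\rho_j(\eta_j-1)+(\rho_j-1)+O(d_j^{-3/4}).\tag{8}$$

The remainders are square summable, uniformly in $m$. By Cauchy–Schwarz, they contribute $O(1)$ to $a^\top v$. We bound the three other terms in turn.

**Step 4: the martingale term.** Given $W_1,\dots,W_j$, the variable $\eta_j$ is distributed as a coordinate of $W$ with $m-j$ in place of $m$. It therefore satisfies (7) conditionally.

Let $\tilde\rho_j=\rho_j\mathbf 1\{|Z_j|\le d_j/8\}$. This is a function of $W_1,\dots,W_j$, equals $\rho_j$ on $G$, and is bounded by some $B=B(\gamma)$. Iterated conditioning gives

$$\mathbb E\exp\Big(\pm\frac{k}{2B}\sum_jy_j\tilde\rho_j(\eta_j-1)\Big)\le e^{k/4}.$$

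So $|\sum_jy_j\tilde\rho_j(\eta_j-1)|\le B$, except with probability $2e^{-k/4}$.

**Step 5: linear forms in $Z$.** Define a matrix $A$ by

$$(Az)_j=\frac1{d_j}\sum_{i\le j}z_i\quad(j\le m/2),\qquad (Az)_j=-\frac1{d_j}\sum_{i>j}z_i\quad(j>m/2).$$

Then $(Z_j/d_j)_j=A(W-\mathbf 1)$. The two halves use disjoint coordinates, so Hardy's inequality gives $\|A\|_{\mathrm{op}}\le2$. By (7), for any fixed vector $b$,

$$\mathbb P\Big[\Big|\sum_jb_jZ_j/d_j\Big|>2|b|\Big]\le2e^{-k/4}.\tag{9}$$

Taking $b=x$ handles the first term of (8). It remains to bound $\sum_jy_j(\rho_j-1)$.

**Step 6: the case $Q\in\mathcal R^+(\gamma)$.** Let $I_j=[j-d_j^{3/5}/8,\ j+d_j^{3/5}/8]$. On $G$,

$$g'(V_j)-s_j=g''(j)Z_j+r_j,\qquad |r_j|\le d_j^{3/5}\operatorname{Var}(g'';I_j).$$

By (6), $\operatorname{Var}(g'';I_j)\le\gamma s_j/d_j$. Therefore

$$r_j^2/s_j^2\le\gamma\, d_j^{1/5}\operatorname{Var}(g'';I_j)/s_j.$$

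Group the indices on each side of $m/2$ according to $D\le d_j<2D$, for $D=1,2,4,\dots$. Within a group, the $s_j$ are comparable by (5), and each point belongs to at most $CD^{3/5}$ of the intervals $I_j$. The union of these intervals is covered by a bounded number of the intervals in (6), with centers in that union. Hence the sum of $\operatorname{Var}(g'';I_j)/s_j$ over the group is at most $CD^{3/5}D^{-1}$.

The group thus contributes at most $CD^{-1/5}$ to $\sum_jr_j^2/s_j^2$, and the whole sum is $O(1)$. It follows that, on $G$,

$$\rho_j-1=\Big(\frac{d_jg''(j)}{s_j}-\frac{d_j}{m-j}\Big)\frac{Z_j}{d_j}+e_j,\qquad \sum_je_j^2\le C.$$

The coefficient in parentheses is deterministic and bounded by $\gamma+1$. Another application of (9) completes this case.

**Step 7: the case $k\ge\log m$.** On $G$, we have $|\rho_j-1|\le C|Z_j|/d_j$. So it suffices to bound $\Phi(W)$, where $\Phi(z)=|A(z-\mathbf 1)|$. This function is convex and 2-Lipschitz, and

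$$\mathbb E\,\Phi(\xi)^2=\sum_j\frac1{kd_j}\le4.$$

We use the following inequality of Bobkov and Ledoux (1997). If $F$ is a Lipschitz function of independent standard exponentials, with gradient bounded by $L_2$ in Euclidean norm and by $L_\infty$ in maximum norm, then

$$\mathbb P[F>\mathbb EF+z]\le\exp\big(-c\min\{z^2/L_2^2,\ z/L_\infty\}\big)$$

for an absolute constant $c$. As a function of the $mk$ underlying exponentials, $\Phi(\xi)$ has $L_2^2\le4/k$ and $L_\infty\le2/k$. By Markov's and Jensen's inequalities,

$$\mathbb P[\Phi(W)>4]\le\mathbb E(\Phi(W)-3)_+\le\mathbb E(\Phi(\xi)-3)_+\le\int_1^\infty e^{-ckz/4}\,dz.$$

Adding up the exceptional probabilities proves part 2. □

### A.2 From the norm to Hellinger distance

**Lemma 3.** *Let $Q^+,Q^-\in\mathcal R(\gamma)$, and set $Q_\tau=(Q^++Q^-)/2+\tau(Q^+-Q^-)$. Let $s$ be the weight vector of $Q_0$, and suppose that $\|\mu(Q^+)-\mu(Q^-)\|_s\le A$. Then, for $0<\tau\le1/4$,*

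$$H^2(P_{Q_0},P_{Q_\tau})\le C\,\tau^{1/(1+\gamma)}/m,$$

*where $C$ depends only on $\gamma$ and $A$.*

*Proof.* Let $g_0,g_1$ be the rescalings of $Q_0,Q_\tau$, and let $f_0,f_1$ be the corresponding densities. Let $\Delta(t)=(Q^+-Q^-)(t/m)$, so that $g_1=g_0+\tau\Delta$. Both $Q_0$ and $Q_\tau$ lie in $\mathcal R(\gamma)$, and

$$|\Delta'|\le2g_0',\qquad |\Delta''|\le2\gamma g_0'/d,\qquad 1/2\le g_1'/g_0'\le3/2.$$

Define $E(t)=\big(|\Delta(t)|/d(t)+|\Delta'(t)|\big)/g_0'(t)$. We first show that

$$H^2(P_{Q_0},P_{Q_\tau})\le\frac Cm\int_0^m\min\{1,\tau^2E(t)^2\}\,dt.\tag{10}$$

Let $\{i,l\}=\{0,1\}$, and suppose that $\tau E(t)\le e^{-\gamma}/4$. By (5), $g_l'\ge e^{-\gamma}g_0'(t)/2$ within distance $d(t)/2$ of $t$. So $g_i(t)=g_l(t')$ for some $t'$ with

$$|t'-t|\le2e^\gamma\tau E(t)d(t)\le d(t)/2.$$

Since $f_i(g_i(t))=1/(mg_i'(t))$, inequality (5) gives

$$\Big|\log\frac{f_i}{f_l}(g_i(t))\Big|=\Big|\log\frac{g_l'(t')}{g_i'(t)}\Big|\le C\tau E(t).$$

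Now $H^2$ is the sum, over both choices of $(i,l)$, of $\int(1-\sqrt{f_l/f_i})_+^2f_i$. Moreover, $(1-\sqrt z)_+\le\min\{1,|\log z|\}$. The change of variables $x=g_i(t)$ proves (10).

For $t\in[j,j+1]$ with $1\le j\le m-2$, the bound on $\Delta''$ gives

$$|\Delta'(t)|\le|\Delta(j+1)-\Delta(j)|+Cs_j/d_j,\qquad |\Delta(t)|\le|\Delta(j)|+\sup_{[j,j+1]}|\Delta'|.$$

Summing over $j$ yields $\int_1^{m-1}E^2\le C(A^2+1)$.

For $0<t\le t'\le1$, integrating $|g_0''|/g_0'\le\gamma/d$ gives $g_0'(t')\le t^{-\gamma}g_0'(t)$. Hence

$$|\Delta(t)|\le|\Delta(1)|+2\int_t^1g_0'\le(A+2)t^{-\gamma}g_0'(t),$$

and $E(t)\le(A+4)t^{-1-\gamma}$. The interval $(0,1)$ therefore contributes at most $2((A+4)\tau)^{1/(1+\gamma)}$ to the integral in (10). The interval $(m-1,m)$ is treated in the same way. □

### A.3 Duality

The following is a form of the argument of Donoho (1994).

**Lemma 4.** *If $\hat\Theta$ is nonempty, then $\hat R\le\Omega$, where*

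$$\Omega=\sup\{T(\theta_1)-T(\theta_2):\ \theta_1,\theta_2\in\hat\Theta,\ \|\mu(\theta_1)-\mu(\theta_2)\|_{\hat s}\le1\}.$$

*Proof.* Assume $\Omega<\infty$, and define

$$\psi(v)=\sup\{T(\theta_1)-T(\theta_2):\ \theta_1,\theta_2\in\hat\Theta,\ \|\mu(\theta_1)-\mu(\theta_2)-v\|_{\hat s}\le1\}.$$

Since $\hat\Theta$ is convex, $\psi$ is concave. It is nonnegative on the unit ball and $\psi(0)=\Omega$. So it never equals $+\infty$, and it has a supergradient $a$ at 0. For all $\theta_1,\theta_2\in\hat\Theta$ and $\|z\|_{\hat s}\le1$,

$$T(\theta_1)-T(\theta_2)\le\psi\big(\mu(\theta_1)-\mu(\theta_2)-z\big)\le\Omega+a^\top\big(\mu(\theta_1)-\mu(\theta_2)\big)-a^\top z.$$

Choosing $z$ with $a^\top z=\|a\|_{\hat s}^*$ gives $\operatorname{osc}_{\hat\Theta}(T-a^\top\mu)+\|a\|^*_{\hat s}\le\Omega$. □

### A.4 Proofs of Theorem 1 and Corollary 1

Choose $C_0\ge1$ so that $2c_0^{-1}e^{-c_0k}\le\alpha$ whenever $k\ge C_0\log(1/\alpha)$ and $\alpha\le1/10$. Put $\epsilon=\frac14\sqrt{\kappa/n}$. The assumptions give $m\ge8$ and $1/m\le128C_0\epsilon^2$. In case (ii), they also give $k\ge\log m$.

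Work on the event of Lemma 2.1, that is, part 1 of Lemma 2. On it, $\theta\in\hat\Theta\subseteq\Theta_\theta$.

*The error bound.* If $\hat R<\infty$, then

$$|\hat T-T(\theta)|\le\tfrac12\operatorname{osc}_{\hat\Theta}(T-\hat a^\top\mu)+|\hat a^\top(Y-\mu(\theta))|.$$

The vector $\hat a$ depends only on the first subsample, and $\|\hat a\|^*_{s(\theta)}\le\Lambda_0\|\hat a\|^*_{\hat s}$. Part 2 of Lemma 2, applied conditionally on that subsample, gives the first inequality in (4). The total exceptional probability is at most $\alpha$.

*The length bound.* Let $\theta_1,\theta_2$ be feasible in the definition of $\Omega$. Average each of them with the true parameter:

$$\theta^+=\frac{\theta+\theta_1}2,\qquad\theta^-=\frac{\theta+\theta_2}2,\qquad\bar\theta=\frac{\theta^++\theta^-}2.$$

Since $s$ is affine and positive, $s(\bar\theta)\ge s(\theta)/2\ge\hat s/(2\Lambda_0)$ coordinatewise. Therefore

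$$\|\mu(\theta^+)-\mu(\theta^-)\|_{s(\bar\theta)}\le2\Lambda_0\|\mu(\theta^+)-\mu(\theta^-)\|_{\hat s}\le\Lambda_0.$$

Apply Lemma 3 with $A=\Lambda_0$. There is $\tau\in(0,1/4]$, depending only on $\gamma$, such that $\theta_\tau=\bar\theta+\tau(\theta^+-\theta^-)$ satisfies $H(P_{\bar\theta},P_{\theta_\tau})\le\epsilon$. Both $\bar\theta$ and $\theta_\tau$ lie in $\hat\Theta\subseteq\Theta_\theta$, and

$$T(\theta_\tau)-T(\bar\theta)=\tfrac\tau2\big(T(\theta_1)-T(\theta_2)\big).$$

By Lemma 4, $\hat R\le\Omega\le(2/\tau)\,\omega(\epsilon;\Theta_\theta)$. This proves Theorem 1. □

For Corollary 1, take a feasible pair with $\delta=T(\theta_1)-T(\theta_2)>0$, and put $v=\mu(\theta_1)-\mu(\theta_2)$. Symmetry gives $v_j+v_{m-j}=2\delta$, and the true weights satisfy $s_j=s_{m-j}$. Hence $\|\delta\mathbf 1\|_s\le\|v\|_s\le\Lambda_0$. Lemma 3 with $Q^\pm=Q\pm\delta/2$ yields $H(P_Q,P_{Q+\tau\delta})\le\epsilon$. So $\Omega$ is at most $1/\tau$ times the supremum in the corollary. The conclusion follows from $|\hat T-T(\theta)|\le C_1\hat R\le C_1\Omega$. □

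## B Proof of Theorem 2

Constants here depend only on $\beta$, and $n$ is large. Put

$$\lambda=(\log n/n)^{1/(1+\beta)},\qquad \epsilon=\lambda^\beta,\qquad K=\lceil n^2\lambda^2/\log n\rceil,\qquad n_1=\lfloor n/2\rfloor.$$

Then $K\ge16\log n$, $\epsilon\ge n^{-1/2}$ and $(n/K+1)\log n\le2n\epsilon^2$. We use $n_1$ observations to cover the truth by small convex cells, and another $n_1$ to choose among them.

**Step 1: cells.** Write the first subsample as $X_{(i)}=Q_\theta(U_{(i)})$, with $U_{(0)}=0$ and $U_{(n_1+1)}=1$. Apply (7) with $k=1$ and $m=n_1+1$. A sum of at most $K$ coordinates of $W-\mathbf 1$ exceeds $4\sqrt{K\log n}$ in absolute value with probability at most $2n^{-4}$. Hence, with probability at least $1-1/n$,

$$\Big|U_{(i)}-U_{(i')}-\frac{i-i'}{n_1+1}\Big|\le C\lambda\qquad\text{whenever }|i-i'|\le K.\tag{11}$$

Let $\tilde X_{(i)}$ be $X_{(i)}$ rounded to a multiple of $1/n$. A *guess* consists of:

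- a number $z_b\in\{0,1/n,\dots,1\}$ for each integer $b$ with $0\le bK\le n_1$;
- two multiples $x_0,x_1$ of $1/n$ within distance 3 of $\tilde X_{(1)}$.

For $bK\le i<(b+1)K$ and $1\le i\le n_1$, set $u_i=\min\{1,\ z_b+(i-bK)/(n_1+1)\}$. Keep the guess only if every point of $[0,1]$ is within $A\lambda$ of some $u_i$, where $A$ is a large constant. The *cell* of the guess is the convex set of $\theta'\in\Theta$ such that

$$|Q_{\theta'}(u_i)-\tilde X_{(i)}|\le A\lambda\ \ \text{for all }i,\qquad |Q_{\theta'}(0)-x_0|\le\tfrac1n,\qquad |Q_{\theta'}(1)-x_1|\le\tfrac1n.$$

On the event (11), the guess that rounds the true $U_{(bK)}$, $Q_\theta(0)$ and $Q_\theta(1)$ is kept, and its cell contains $\theta$. There are at most $e^{Cn\epsilon^2}$ cells. Two quantile functions in the same cell differ by at most $4A\lambda$ uniformly, and by at most $2/n$ at 0 and 1.

**Step 2: within a cell, the two kinds of mixing nearly agree.** We claim that, for finitely many $\theta_i$ in one cell and any probability weights $\pi_i$,

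$$H\Big(\sum_i\pi_iP_{\theta_i},\ P_{\sum_i\pi_i\theta_i}\Big)\le C_3\epsilon.\tag{12}$$

Let $\bar Q=\sum_i\pi_iQ_{\theta_i}$, with derivative $\bar q$, distribution function $\bar F$ and density $\bar f$. The mean value theorem on an interval of length $h\le1/2$ gives $|q_{\theta_i}-\bar q|\le C\lambda/h+2h^\beta$. Taking $h=\lambda^{1/(1+\beta)}$, we obtain

$$|q_{\theta_i}-\bar q|^2\le C\lambda^{2\beta/(1+\beta)}\le C\epsilon.$$

Let $x$ lie in the intersection of the supports, and put $u=\bar F(x)$. Then $|F_{\theta_i}(x)-u|\le C\lambda$. By the Hölder condition,

$$f_{\theta_i}(x)=\frac1{q_{\theta_i}(u)}+O(\epsilon)=\frac1{\bar q(u)}-\frac{q_{\theta_i}(u)-\bar q(u)}{\bar q(u)^2}+O(\epsilon).$$

Averaging removes the middle term, so $\sum_i\pi_if_{\theta_i}(x)=\bar f(x)+O(\epsilon)$. On this intersection the densities are at least $1/2$. Outside it, both measures have mass $O(1/n)$. This proves (12).

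**Step 3: slices.** For $\theta_1,\theta_2$ in one cell, let $\theta_3=(1-1/n)\theta_1+\theta_2/n$. By (12),

$$H(P_{\theta_1},P_{\theta_3})\le C_3\epsilon+\sqrt{2/n}\le(C_3+2)\epsilon.$$

Put $\omega_0=\omega((C_3+2)\epsilon)$, which we may assume finite. By linearity, $T$ varies by at most $n\omega_0$ on a cell. Using the values of $T$, cut each cell into at most $n$ nonempty convex *slices*, on each of which $T$ varies by at most $\omega_0$. The total number of slices is $M\le e^{C'n\epsilon^2}$.

**Step 4: a tournament.** We use the following theorem of Le Cam (1986, Chapter 16) and Birgé (1984). Given two convex sets of densities at Hellinger distance at least $\delta$, there is a test based on $n_1$ observations whose errors are at most $2e^{-n_1\delta^2/2}$, uniformly over both sets.

To each slice $S$, attach the convex hull of the densities of $P_{\theta'}$, $\theta'\in S$. On the second subsample, run this test for every pair of slices whose hulls are at distance at least $B\epsilon$. Choose the constant $B$ so that $2Me^{-n_1B^2\epsilon^2/2}\le1/n$. Select a slice that wins all of its tests, and let $\tilde T$ be the value of $T$ at a fixed point of that slice. If there is no such slice, set $\tilde T=0$. The slices depend on the first subsample only through countably many values, so all choices are measurable.

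With probability at least $1-2/n$, a slice $S_0$ containing $\theta$ exists and wins all of its tests. The selected slice $S$ then cannot have been tested against $S_0$, so their hulls are at distance less than $B\epsilon$. By (12) and the convexity of slices, there are $\theta_0\in S_0$ and $\theta_1\in S$ with $H(P_{\theta_0},P_{\theta_1})\le(B+2C_3)\epsilon$. Therefore

$$|\tilde T-T(\theta)|\le2\omega_0+\omega\big((B+2C_3)\epsilon\big),$$

which proves the theorem. □

## C Proof of Theorem 3

Fix an integer $r\ge2$, to be chosen at the end. Constants may depend on $r$.

### C.1 Construction

Choose smooth functions $\psi$ and $w$ on $[0,1]$ as follows. The function $\psi$ has compact support in $(0,1)$ and equals 1 on $[1/3,2/3]$. The function $w$ is not identically zero, has compact support in $(1/3,2/3)$, and satisfies $|w|\le1/(4+4r^2)$.

Let $p_t(z)=\sin z+t\sin(rz)$. For $|\sigma|\le\pi r$, $|t|\le1$ and small $\rho>0$, define

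$$F_{\sigma,t}(y)=y-\rho\sigma\psi(y)+\rho^2w(y)\,p_t(y/\rho-\sigma),\qquad y\in[0,1].$$

This is a distribution function that equals the identity near 0 and 1. Its density satisfies

$$f_{\sigma,t}(y)=1-\rho\sigma\psi'(y)+\rho\,w(y)\,p_t'(y/\rho-\sigma)+O(\rho^2),\qquad |f'_{\sigma,t}|\le\tfrac14+O(\rho).\tag{13}$$

Its quantile density therefore has $|q_{\sigma,t}-1|\le C\rho$ and $|q'_{\sigma,t}|\le1/3$. Invert $F_{\sigma,t}$ and substitute the result into (13). Since $\psi=1$ on the support of $w$, we obtain

$$\begin{aligned}Q_{\sigma,t}(u)&=u+\rho\sigma\psi(u)+O(\rho^2),\\ q_{\sigma,t}(u)&=1+\rho\sigma\psi'(u)-\rho\,w(u)\,p_t'(u/\rho)+O(\rho^2).\end{aligned}\tag{14}$$

The phase $\sigma$ has disappeared from the oscillation, and the leading terms in (14) are affine in $(\sigma,t)$.

Next, take $N$ intervals $[x_b,x_b+\ell_b]\subseteq[0,1]$ with disjoint interiors. Choose small amplitudes $\rho_b$ such that $n\ell_b\rho_b^2=h^2\le1$ for all $b$. Given $(\sigma_1,\dots,\sigma_N,t)$, define a quantile function that equals

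$$x_b+\ell_b\,Q_{\sigma_b,t}\big((u-x_b)/\ell_b\big)$$

on block $b$, with amplitude $\rho_b$, and equals $u$ elsewhere.

Let $\Theta_n$ be the set of finitely supported probability measures on the vectors $(\sigma_1,\dots,\sigma_N,t)$. Let $Q_\theta$ be the corresponding quantile mixture, and let $T_n(\theta)$ be the mean of $t$ under $\theta$.

### C.2 The modulus is small

Work on one block, in its own coordinates. Let $\bar\sigma$ and $\bar t$ be the means of $\sigma_b$ and $t$ under $\theta$. By (14), $Q_\theta$ and its derivative are within $O(\rho^2)$ of $Q_{\bar\sigma,\bar t}$ and its derivative. Since $|q'_{\bar\sigma,\bar t}|\le1/3$, the density of $P_\theta$ on the block is $f_{\bar\sigma,\bar t}+O(\rho^2)$.

Let $D=\|f_{\sigma,t}-f_{\sigma',t'}\|_{L^2[0,1]}$. The region outside $[1/3,2/3]$ gives $D\ge c\rho|\sigma-\sigma'|$. For small $\rho$, the $L^2$ norm of $w(y)\cos(r(y/\rho-\sigma))$ is bounded below, uniformly in $\sigma$. So the region inside gives

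$$D\ge c\rho|t-t'|-C\rho|\sigma-\sigma'|-C\rho^2.$$

Combining the two bounds, $D\ge c\rho\,(|t-t'|-C\rho)$.

All densities are at most 2, so $H^2$ is at least one eighth of the squared $L^2$ distance. Summing over blocks, with $\rho_*=\max_b\rho_b$,

$$H^2(P_\theta,P_{\theta'})\ge c\,\frac{Nh^2}{n}\big(|T_n(\theta)-T_n(\theta')|-C\rho_*\big)_+^2.$$

Consequently,

$$\omega(\epsilon;\Theta_n)\le C\Big(\epsilon\sqrt{\frac{n}{Nh^2}}+\rho_*\Big).\tag{15}$$

### C.3 The functional cannot be estimated

Draw the $\sigma_b$ independently, each as a sum of $r$ independent uniform variables on $[-\pi,\pi]$. Their characteristic function $(\sin(\pi z)/(\pi z))^r$ has a zero of order $r$ at every nonzero integer. Hence

$$\mathbb E\big[\sigma^je^{il\sigma}\big]=0\qquad\text{for }0\le j<r\text{ and integers }l\ne0.\tag{16}$$

For $t=\pm1$, take $\theta$ to be the point mass at $(\sigma_1,\dots,\sigma_N,t)$. Let $\bar P_\pm$ be the law of the sample after averaging over the $\sigma_b$.

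On one block, write $f_{\sigma,t}=1+g_{\sigma,t}$. Then $\int g_{\sigma,t}=0$ and $|g_{\sigma,t}|\le C\rho$. Differentiating $F_{\sigma,t}$ shows that, exactly,

$$g_{\sigma,t}=\sigma h_0+e^{i\sigma}h_1+e^{-i\sigma}\bar h_1+t\big(e^{ir\sigma}h_r+e^{-ir\sigma}\bar h_r\big),$$

for functions $h_0,h_1,h_r$ that do not depend on $(\sigma,t)$.

Expand $g_{\sigma,t}^{\otimes j}$ for $j\le r$. A term that is odd in $t$ has coefficient $\sigma^{j_0}e^{i(l_1+rl_2)\sigma}$, with $j_0<r$, $|l_1|<r$ and $l_2$ odd. Then $l_1+rl_2\ne0$, so the term has mean zero by (16). Thus the tensors $M_j^\pm=\mathbb E\,g_{\sigma,\pm1}^{\otimes j}$ satisfy $M_j^+=M_j^-$ for all $j\le r$.

Condition on which block, if any, contains each observation. This information has the same law under $\bar P_+$ and $\bar P_-$. Given it, the blocks are independent, and observations outside the blocks are uniform.

Suppose block $b$ contains $\nu_b$ observations. Their joint density is $\mathbb E\prod_i(1+g_{\sigma_b,t}(y_i))$. In the expansion of this product, terms indexed by different subsets of observations are orthogonal in $L^2$. The squared $L^2$ distance between the two conditional densities is therefore

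$$\sum_{j>r}\binom{\nu_b}{j}\|M_j^+-M_j^-\|_2^2\le4\sum_{j>r}\binom{\nu_b}{j}(C\rho_b)^{2j}.$$

Since $\mathbb E\binom{\nu_b}{j}\le(n\ell_b)^j/j!$, the expectation of this quantity is at most $Ch^{2(r+1)}$. Total variation is bounded by $L^2$ distance on the unit cube, and is subadditive over independent blocks. Hence

$$\mathrm{TV}(\bar P_+,\bar P_-)\le CNh^{r+1}.\tag{17}$$

The events $\{|\tilde T-1|<1\}$ and $\{|\tilde T+1|<1\}$ are disjoint. So every estimator satisfies

$$\sup_{\theta\in\Theta_n}\mathbb P_\theta\big[|\tilde T-T_n(\theta)|\ge1\big]\ge\tfrac12\big(1-CNh^{r+1}\big).$$

It remains to choose parameters for which the right sides of (15) and (17) both vanish.

### C.4 Choice of parameters

*Case (i).* Take $N=\lfloor\frac12\log_2n\rfloor$, and use the blocks $[2^{-b},2^{-b+1}]$ for $b=2,\dots,N+1$. Let $h^2=N^{-\delta/2}$ and $r>4/\delta$. Then $\rho_*=O(n^{-1/4})$.

On block $b$, we have $u\le2\ell_b$ and $|q'|\le1/(3\ell_b)$. So $\bar u|q'|\le2/3\le q$ for large $n$, and the model lies in $\mathcal R(1)$. Finally, $Nh^{r+1}\to0$, and (15) gives

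$$\omega(\epsilon_n;\Theta_n)=O\big((\log n)^{-\delta/4}\big)\to0.$$

*Case (ii).* Choose $\zeta>(1-\beta)/(1+\beta)$ such that

$$\frac{\zeta\beta}{1-\beta}<\frac{\beta}{1+\beta}+\delta.$$

Take $N=\lceil n^\zeta\rceil$ blocks of length $1/N$, with common amplitude $\rho=cN^{-\beta/(1-\beta)}$. Then

$$|q(u)-q(v)|\le\min\{C\rho,\ N|u-v|\}\le(C\rho)^{1-\beta}N^\beta|u-v|^\beta.$$

So the model lies in $\mathcal H(\beta)$ when $c$ is small and $n$ is large. Next,

$$h^2=n\rho^2/N\asymp n^{1-\zeta(1+\beta)/(1-\beta)}.$$

The exponent is negative and does not depend on $r$. Hence $Nh^{r+1}\to0$ for $r$ large enough. Finally, (15) gives $\omega(\epsilon_n;\Theta_n)\le C(\epsilon_n/\rho+\rho)$, which tends to zero by the choice of $\zeta$. □
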